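\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\n}{\llbracket n\rrbracket}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\law}{\mathrm{Law}}

\title{Beyond Dirac Mixtures: Dimension-Free Learning of Ranking Distributions\\
\large Characterization, Rates and Partitioning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which families of distributions on the symmetric group $\Sn$ can be estimated from a number $N$ of rankings that does not depend on $n$, the loss being the Wasserstein distance with normalized Kendall $\tau$ cost. The family is assumed invariant under relabeling of the items, and the estimator must tolerate a small misspecification. Dimension-free learnability is then equivalent to each of three properties: metric entropy $O(n)$ at every scale; uniform approximation by mixtures of boundedly many independent utility models; and approximate reconstruction from the cell weights and local pairwise probabilities of a tree that sorts boundedly many items. The main step is an inverse theorem for distributions whose relabelings can be covered by $e^{O(n)}$ small balls. One polynomial-time tree estimator learns all these families. For mixtures of $K$ independent utility models, $2\le K\le N$, with arbitrary utility laws and no separation, we obtain error $O((K/N)^{1/3})$ for every $n$. The minimax error has order $\sqrt{K/N}$ when $n\ge 256(N/K)\log K$, and this rate is reached in polynomial time when $n\ge N^2$.
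\end{abstract}

\section{Introduction}

Surveys, elections and recommender systems produce samples of rankings whose size $N$ is negligible compared with the number $n!$ of possible outcomes. A single consensus can be learned from such a sample \cite{KCS}, but it says little about a heterogeneous population. Richer summaries have therefore been proposed, with accuracy measured by the Wasserstein distance associated with Kendall's $\tau$. They include the bucket distributions of \cite{AKC} and the \emph{consensus ranking distributions} (CRDs) of Cl\'emen\c{c}on and Irurozki \cite{CI}. A CRD places a Dirac mass at a local median of each cell of a partition, which the COAST algorithm builds from pairwise comparisons. The working hypothesis of \cite{CI} is that pairwise probabilities, conditioned on a few such cells, are enough to approximate the whole distribution. Another line of work recovers the parameters of a prescribed mixture. For a fixed number of Mallows components, this takes polynomially many observations in $n$ \cite{LM}, and order $\log n$ when the dispersion is common and known \cite{MW}. Plackett--Luce mixtures are treated under genericity or separation conditions in \cite{ZPX,NZ}. These works leave a prior question open: which ranking distributions can be estimated at all when $n$ is large and $N$ is not?

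In this article we answer that question for models that treat the items symmetrically, and for estimators that tolerate a small misspecification. Theorem~\ref{thm:main} shows that such a model can be learned with $N$ independent of $n$ if and only if it is uniformly close to mixtures of boundedly many \emph{independent utility models}, in which the items receive independent scores with arbitrary laws. It also shows that this happens exactly when the hypothesis of \cite{CI} holds in a precise form, with each local Dirac mass replaced by an independent utility model read off the local pairwise probabilities. Consequently, one tree-based estimator learns every learnable model. We then give oracle inequalities, valid for every ranking distribution, and identify the minimax rate for mixtures when $n$ is large. Our loss is weaker than parameter recovery, since it ignores errors on a vanishing fraction of the pairs. In exchange, no separation, minimum weight or parametric form is needed.

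Decompositions into product measures in transportation distance are known under a condition of low gradient complexity \cite{Eldan} or low dual total correlation \cite{Austin}. Our inverse theorem derives one from symmetry and metric entropy alone. Its proof uses an information increment, as in \cite{Tao,RT}, together with concentration on the symmetric group \cite{Maurey} and a finite de Finetti argument \cite{DF}. The characterization is similar in spirit to that of testable graph properties \cite{AFNS}. The estimators adapt the minimum distance method \cite{Yatracos} and singular value truncation \cite{Chatterjee}.

Section~\ref{sec:background} fixes the framework. Section~\ref{sec:main} contains the characterization and the statistical guarantees, and Section~\ref{sec:algo} the polynomial-time estimators. Open questions are listed in Section~\ref{sec:conclusion}. The longer proofs are in the Appendix.

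\section{Background and Preliminaries}\label{sec:background}

A ranking $\sigma\in\Sn$, $n\ge2$, maps each item $i\in\n=\{1,\dots,n\}$ to its rank. We observe independent rankings $\Sigma_1,\dots,\Sigma_N$ with law $P$ and empirical distribution $\widehat P_N$. The letters $C,c$ denote positive universal constants.

\subsection{Distortion and Consensus Ranking Distributions}

Let $d_\tau$ count discordant pairs and put $d=d_\tau/n^2\le 1/2$. The loss is
\[
W(P,Q)=\min\{\E\, d(\Sigma,\Sigma'):\ \Sigma\sim P,\ \Sigma'\sim Q\},
\]
and $W(P,\mathcal Q)=\inf_{Q\in\mathcal Q}W(P,Q)$. Write $\bar\sigma=(\sigma(i)/n)_{i\le n}$, and $|x|=n^{-1}\sum_i|x_i|$ for $x\in\mathbb R^n$. The Diaconis--Graham inequality \cite{DG} reads
\begin{equation}\label{eq:DG}
d(\sigma,\sigma')\le|\bar\sigma-\bar\sigma'|\le 2d(\sigma,\sigma').
\end{equation}
For an integer $L\ge1$, the vector $q_L(\sigma)=(\lceil L\bar\sigma_i\rceil/L)_{i\le n}$ takes at most $L^n$ values. All coordinates of $q_L(\sigma)-\bar\sigma$ lie in $[0,1/L)$.

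The local pairwise probabilities on a cell $\cC\subset\Sn$ are $p_{i,j}(\cC)=\mathbb P\{\Sigma(i)<\Sigma(j)\mid\Sigma\in\cC\}$, with the convention $p_{i,i}(\cC)=1$. The CRD of a partition is $\sum_\cC P(\cC)\delta_{\sigma^*_\cC}$, where $\sigma^*_\cC$ is a Kemeny median of $P(\cdot\mid\cC)$.

\begin{remark}\textsc{(Limits of Dirac mixtures)}
Let $Q$ have $K$ atoms. Coupling a sample from $P$ with a sample from $Q$ gives $\E W(P,\widehat P_N)\le 2W(P,Q)+\sqrt{K/N}$. So whenever a small CRD is accurate, the raw empirical distribution is accurate too. Moreover, for uniform $P$, fact (F3) in the Appendix gives $W(P,Q)\ge 1/8-\sqrt{\log K/(2n)}$. Even this simple law requires exponentially many atoms.
\end{remark}

\subsection{Beyond Dirac Mixtures}

We say that $\pi\in\Sn$ \emph{sorts} $x\in\mathbb R^n$ if $x_i<x_j$ implies $\pi(i)<\pi(j)$.

\begin{definition}\textsc{(Independent utility model)}
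Let $F=(F_1,\dots,F_n)$ be distribution functions and $\nu_F$ the corresponding product measure. The independent utility model (IUM) $Q_F$ is the law of the ranking that sorts $U\sim\nu_F$, with ties broken uniformly at random. The set of mixtures of at most $K$ IUMs is denoted by $\I_K$, and $a_K(P)=W(P,\I_K)$.
\end{definition}

Dirac masses, the uniform law, Plackett--Luce models and Thurstone models with independent noise are IUMs. In particular, $\I_K$ contains every CRD with $K$ cells. We also consider the Mallows laws $M_{\pi,\phi}(\sigma)\propto\phi^{d_\tau(\sigma,\pi)}$, $\phi\in[0,1]$. The set $\mathcal L_K$ consists of the mixtures of at most $K$ of them, with arbitrary centres and dispersions.

\section{Dimension-Free Learnability}\label{sec:main}

\subsection{Definitions and Characterization}

A \emph{model} is a sequence $\M=(\M_n)_{n\ge2}$ of nonempty sets of distributions on $\Sn$. For $g\in\Sn$, let $P^g$ be the law of $\Sigma\circ g$, where $\Sigma\sim P$. The model is \emph{neutral} if $P\in\M_n$ implies $P^g\in\M_n$ for all $g$.

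\begin{definition}\textsc{(Learnability)}
A model is \emph{dimension-free learnable} if for every $\varepsilon>0$ there exist $N$ and $\delta>0$ with the following property. For every $n$, some estimator $\widehat P$ based on $N$ rankings satisfies $\E W(P,\widehat P)\le\varepsilon$ for all $P$ with $W(P,\M_n)\le\delta$.
\end{definition}

The estimator may be randomized and may output any distribution. Its running time is not restricted. We next define the refinement of a CRD that appears in the characterization.

\begin{definition}\label{def:anchor}\textsc{(Anchor tree approximation)}
Let $S=(s_1,\dots,s_m)$ be a list of items, called anchors, with repetitions allowed. Partition $\Sn$ according to the order induced on the anchors, and put
\[
J_i(\sigma)=\frac1m\#\{l:\ \sigma(s_l)\le\sigma(i)\}.
\]
For a cell $\cC$ with $P(\cC)>0$, let $F^\cC_i$ be the distribution function of $J_i(\Sigma)$ given $\Sigma\in\cC$. The anchor tree approximation of $P$ is $P_S=\sum_\cC P(\cC)\,Q_{F^\cC}$.
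\end{definition}

There are at most $m!$ cells, and they are the leaves of a comparison tree of depth at most $\binom m2$. If the anchors are ordered as $s_{(1)},\dots,s_{(m)}$ on $\cC$, then
\begin{equation}\label{eq:local}
\mathbb P\{J_i(\Sigma)\ge l/m\mid\Sigma\in\cC\}=p_{s_{(l)},i}(\cC).
\end{equation}
Hence $P_S$ depends only on the cell weights and the local pairwise probabilities.

\begin{theorem}\label{thm:main}\textsc{(Characterization)}
For a neutral model $\M$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\M$ is dimension-free learnable.
\item[(ii)] For every $\varepsilon>0$ there is $B$ such that, for all $n$, $\M_n$ is covered by at most $e^{Bn}$ $W$-balls of radius $\varepsilon$.
\item[(iii)] For every $\varepsilon>0$ there is $K$ such that $a_K(P)\le\varepsilon$ for all $n$ and all $P\in\M_n$.
\item[(iv)] For every $\varepsilon>0$ there is $m$ such that, for all $n$ and all $P\in\M_n$, some list $S$ of at most $m$ anchors satisfies $W(P,P_S)\le\varepsilon$.
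\end{enumerate}
\end{theorem}

From entropy of order $n$, the usual covering argument only gives a sample size of order $n$. Neutrality reduces this to a constant, for the following reason.

\begin{theorem}\label{thm:inverse}\textsc{(Inverse theorem)}
Let $\varepsilon\in(0,1)$ and $B>0$, and put $L=\lceil1/\varepsilon\rceil$ and $T=\lceil B/\varepsilon^2\rceil$. If the orbit $\{P^g:g\in\Sn\}$ is covered by at most $e^{Bn}$ $W$-balls of radius $\varepsilon$, then
\[
a_K(P)\le20\varepsilon\qquad\text{for }K=2^{L^{T+2}}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Theorems~\ref{thm:inverse}, \ref{thm:rates} and \ref{thm:tree}, which are proved independently in the Appendix.

(i)$\Rightarrow$(ii). Take $N$ and $\delta\le\varepsilon$ as in the definition, and let $L=\lceil2/\delta\rceil$. For $P\in\M_n$, let $P'$ be the law of the ranking that sorts $q_L(\Sigma)$ with uniform tie-breaking. Lemma~\ref{lem:basic}(a) gives $W(P,P')\le\delta$. A sample from $P'$ can be generated from $Y=(q_L(\Sigma_t))_{t\le N}$ by a procedure that does not depend on $P$. Let $R_y$ be the mean output of the estimator on this sample, given $Y=y$. By convexity, $\E W(P',R_Y)\le\varepsilon$. Hence $P$ is within $2\varepsilon$ of one of the at most $L^{nN}$ distributions $R_y$.

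(ii)$\Rightarrow$(iii). By neutrality, $\M_n$ contains the orbit of each of its elements. Apply Theorem~\ref{thm:inverse}.

(iii)$\Rightarrow$(i). Apply Theorem~\ref{thm:rates}(a), noting that $a_K$ is $1$-Lipschitz for $W$.

(iii)$\Rightarrow$(iv). In the first bound of Theorem~\ref{thm:tree}, choose $K$, then $m$, then $n_0\ge m$, so that the right-hand side is at most $\varepsilon$ for $n\ge n_0$. For $n<n_0$, take all items as anchors, which gives $P_S=P$.

(iv)$\Rightarrow$(iii). We have $P_S\in\I_{m!}$.
\end{proof}

\begin{remark}\textsc{(Location families)}
Suppose that $P_{\pi\circ g}=P_\pi^g$ and $W(P_\pi,P_{\pi'})\le\Lambda d(\pi,\pi')$ for all $\pi,\pi',g$. Grouping the centres by the value of $q_L$ covers the orbit with $L^n$ balls of radius $\Lambda/L$. Thus $a_K(P_\pi)\le\varepsilon$ for some $K=K(\varepsilon,\Lambda)$, whatever mechanism generates the noise. Mallows laws satisfy this with $\Lambda=4$, by Lemma~\ref{lem:mallows}.
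\end{remark}

One example shows that the hypotheses of Theorem~\ref{thm:main} and the growth of $K$ in Theorem~\ref{thm:inverse} are both needed. Divide the items into $b\ge2$ blocks of the same even size. Let $P^{(b)}$ be the law obtained by ordering the blocks uniformly at random and, independently, shuffling each block uniformly.

\begin{proposition}\label{prop:blocks}\textsc{(Block model)}
For all $K\ge1$,
\[
a_K(P^{(b)})\ge\frac1{24}-\frac{4+\sqrt{2\log K}}{6\sqrt b}.
\]
\end{proposition}

The orbit of $P^{(b)}$ has at most $b^n$ elements, so $B=\log b$ is admissible at every radius. For small fixed $\varepsilon$, the number $K$ in Theorem~\ref{thm:inverse} must therefore be doubly exponential in $B$.

For even $n$, the laws $P^{(n/2)}$ violate (iii). The model with this single law for each even $n$ is trivially learnable, so neutrality cannot be dropped. The model formed by their orbits is neutral, and one exact observation reveals the blocks. Hence the tolerance $\delta>0$ cannot be dropped either.

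\subsection{Learning Mixtures -- Statistical Guarantees}

The next result quantifies the implication (iii)$\Rightarrow$(i). Within one mixture component, a Lipschitz function of a ranking fluctuates by only $O(n^{-1/2})$. This gain cancels the factor $n$ in the entropy.

\begin{theorem}\label{thm:rates}\textsc{(Rates)}
Let $2\le K\le N$. For each of the following bounds, there is an estimator that satisfies it for every distribution $P$ on $\Sn$:
\begin{enumerate}
\item[(a)] $\E W(P,\widehat P)\le3a_K(P)+C(K/N)^{1/3}$;
\item[(b)] $\E W(P,\widehat P)\le27a_K(P)+C\sqrt{K/N}+C\sqrt{(\log K)/n}$;
\item[(c)] $\E W(P,\widehat P)\le3W(P,\mathcal L_K)+C\sqrt{K\log(2N/K)/N}$.
\end{enumerate}
Conversely, if $n\ge256\log K$, every estimator has $\E W(P,\widehat P)\ge c\sqrt{K/N}$ for some $P$ with at most $K$ atoms.
\end{theorem}

When $n\ge256(N/K)\log K$, the minimax risk over the nonparametric class $\I_K$ is thus of order $\sqrt{K/N}$. This is the rate for estimating only the weights of $K$ known, well-separated rankings. For Mallows mixtures, (c) is optimal up to its logarithm as soon as $n\ge256\log K$.

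\section{Partitioning Trees and Efficient Estimation}\label{sec:algo}

The estimators of Theorem~\ref{thm:rates} search exponentially large sets. The two below run in time polynomial in $n$ and $N$. Each returns a mixture of at most $N$ IUMs, from which new rankings are easily drawn.

\subsection{The Anchor Tree Algorithm}

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\begin{center}\textsc{Anchor Tree Algorithm}\end{center}
(\textsc{Input.}) Rankings $\Sigma_1,\dots,\Sigma_N$ and an integer $m\le n$.
\begin{enumerate}
\item (\textsc{Splitting.}) Draw a list $S$ of $m$ independent uniform anchors. Group the observations by the order they induce on $S$.
\item (\textsc{Local estimation.}) In each nonempty group $\cC$, compute $\widehat F^\cC$ by inserting the empirical pairwise probabilities into \eqref{eq:local}.
\end{enumerate}
(\textsc{Output.}) $\widehat P_S=\sum_\cC\widehat P_N(\cC)\,Q_{\widehat F^\cC}$.
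\end{minipage}}
\end{center}

\begin{theorem}\label{thm:tree}\textsc{(Anchor trees)}
For every $P$, every $K\ge2$ and every $2\le m\le n$,
\[
\E W(P,P_S)\le C\left(a_K(P)+\sqrt{\frac{\log K}{m}}+\sqrt{\frac{m\log m}{n}}\right).
\]
The same bound holds for $\E W(P,\widehat P_S)$ after adding $2\sqrt{m!/N}$.
\end{theorem}

Define an estimator $\widehat P^{\,*}$ without tuning parameters as follows. If $n!\le\sqrt N$, return $\widehat P_N$. Otherwise, run the algorithm with the largest $m$ such that $m^3\le n$ and $m!\le\sqrt N$.

\begin{corollary}\textsc{(Universality)}
For every neutral, dimension-free learnable model $\M$, there is a sequence $r_N\to0$ such that, for all $n$ and all $P$,
\[
\E W(P,\widehat P^{\,*})\le C\,W(P,\M_n)+r_N.
\]
\end{corollary}

\begin{proof}
If $n!\le\sqrt N$, the error is at most $\sqrt{n!/N}\le N^{-1/4}$. Otherwise, $m$ tends to infinity with $N$, uniformly in $n$. Apply Theorem~\ref{thm:tree} with $K=m$, together with property (iii).
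\end{proof}

\subsection{Spectral Smoothing}

When $n$ is large, the rate $\sqrt{K/N}$ can also be reached efficiently. Equip $\n\times[0,1]$ with the uniform probability. Represent $\Sigma_t$ in the corresponding $L^2$ space by $A_t(i,u)=\mathbb I\{\Sigma_t(i)/n\le u\}$.

Let $\widehat A_t$ be the projection of $A_t$ onto the $K$ leading uncentred principal directions of $A_1,\dots,A_N$. Project each $\widehat A_t(i,\cdot)$, in $L^2[0,1]$, onto the nondecreasing $[0,1]$-valued functions. Read the result as a distribution function $\widehat F^t_i$, with $\widehat F^t_i(1)=1$. The output is $\widehat P^{\,\mathrm{sp}}=N^{-1}\sum_tQ_{\widehat F^t}$. All these functions have $n$ steps in $u$, so the computation consists of one singular value decomposition and $nN$ isotonic regressions.

\begin{theorem}\label{thm:spectral}\textsc{(Spectral smoothing)}
For every $P$ and $1\le K\le N$,
\[
\E W(P,\widehat P^{\,\mathrm{sp}})\le C\left(\sqrt{a_K(P)}+\sqrt{K/N}+\sqrt K\,n^{-1/4}\right).
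\]
In particular, the error is $O(\sqrt{K/N})$ if $P\in\I_K$ and $n\ge N^2$.
\end{theorem}

\section{Conclusion and Perspectives}\label{sec:conclusion}

For neutral models and estimators that tolerate misspecification, bounded mixtures of independent utilities account for everything that can be learned from boundedly many rankings. Comparison trees and local pairwise probabilities suffice for the task, provided that the leaves carry more than a median.

Three questions remain. We have not determined the minimax rate over $\I_K$ when $n$ is much smaller than $(N/K)\log K$. We do not know whether a polynomial-time estimator can combine the rate $\sqrt{K/N}$ with linear dependence on $a_K(P)$. Finally, it would be interesting to describe the models that become learnable when $N$ grows like $\log n$.

\begin{thebibliography}{99}\small
\bibitem{AKC} M. Achab, A. Korba and S. Cl\'emen\c{c}on. Dimensionality reduction and (bucket) ranking: a mass transportation approach. \emph{ALT}, 2019.
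\bibitem{AFNS} N. Alon, E. Fischer, I. Newman and A. Shapira. A combinatorial characterization of the testable graph properties: it's all about regularity. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{Austin} T. Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika} 56, 2020.
\bibitem{BP} N. Bhatnagar and R. Peled. Lengths of monotone subsequences in a Mallows permutation. \emph{Probab. Theory Relat. Fields} 161, 2015.
\bibitem{BG} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem{Chatterjee} S. Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43, 2015.
\bibitem{CI} S. Cl\'emen\c{c}on and E. Irurozki. Beyond Kemeny medians: consensus ranking distributions. Definition, properties and statistical learning. arXiv:2602.10640, 2026.
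\bibitem{DF} P. Diaconis and D. Freedman. Finite exchangeable sequences. \emph{Ann. Probab.} 8, 1980.
\bibitem{DG} P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. \emph{J. R. Stat. Soc. B} 39, 1977.
\bibitem{Eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{HJW} Y. Han, J. Jiao and T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. \emph{IEEE Trans. Inf. Theory} 61, 2015.
\bibitem{KCS} A. Korba, S. Cl\'emen\c{c}on and E. Sibony. A learning theory of ranking aggregation. \emph{AISTATS}, 2017.
\bibitem{LM} A. Liu and A. Moitra. Efficiently learning mixtures of Mallows models. \emph{FOCS}, 2018.
\bibitem{MW} C. Mao and Y. Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. \emph{Ann. Statist.} 50, 2022.
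\bibitem{Maurey} B. Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288, 1979.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{NZ} D. Nguyen and A. Y. Zhang. Efficient and accurate learning of mixtures of Plackett--Luce models. arXiv:2302.05343, 2023.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{Tao} T. Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.} 1, 2006.
\bibitem{Yatracos} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\bibitem{ZPX} Z. Zhao, P. Piech and L. Xia. Learning mixtures of Plackett--Luce models. \emph{ICML}, 2016.
\end{thebibliography}

\appendix
\section{Technical Proofs}

\subsection*{Preliminary Results}

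Let $W_1$ be the Wasserstein distance on $[0,1]^n$ with cost $|x-y|$. For vectors of distribution functions on $[0,1]$, put
\[
D(F,G)=\frac1n\sum_i\int_0^1|F_i-G_i|.
\]
If $\lambda$ and $\lambda'$ have marginals $F$ and $G$, then $D(F,G)\le W_1(\lambda,\lambda')$, with equality for product measures. We use four standard facts.

\begin{enumerate}
\item[(F1)] $W$ and $W_1$ are jointly convex and satisfy Kantorovich duality. Changing the weights of a mixture from $w$ to $w'$ moves it by at most $\|w-w'\|_1/2$ in either distance.

\item[(F2)] An empirical distribution function built from $r$ independent draws in $[0,1]$ has expected $L^1$ error at most $1/(2\sqrt r)$. Consider $N$ i.i.d.\ vectors in $[0,1]^n$, each carrying one of $K$ labels, with label probabilities $w_k$ and conditional marginals $F^k$. By Cauchy--Schwarz, the empirical versions satisfy
\[
\E\|\widehat w-w\|_1\le\sqrt{K/N},\qquad \E\sum_k\widehat w_kD(\widehat F^k,F^k)\le\tfrac12\sqrt{K/N}.
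\]

\item[(F3)] Call $X$ $v$-sub-Gaussian if $\E e^{s(X-\E X)}\le e^{s^2v/2}$ for all $s$. A martingale whose increments have conditional ranges at most $c_j$ has a $(\sum_jc_j^2/4)$-sub-Gaussian terminal value. This covers functions of independent inputs with bounded differences $c_j$ \cite{McD}. The maximum of $M$ centred $v$-sub-Gaussian variables has mean at most $\sqrt{2v\log M}$.

\item[(F4)] If every $1$-Lipschitz function is $v$-sub-Gaussian under $\nu$, then $W_1(\lambda,\nu)\le\sqrt{2v\,\mathrm{KL}(\lambda\|\nu)}$ for all $\lambda$ \cite{BG}. By (F3), product measures on $[0,1]^n$ satisfy this with $v=1/(4n)$.
\end{enumerate}

In an IUM, changing the score and tie-breaking variable of one item moves the ranking by at most $1/n$ for $d$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\pi$ sorts $x$, then $d(\sigma,\pi)\le2|\bar\sigma-x|$ for all $\sigma$. Hence, for $\Sigma\sim P$,
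\[
W\Big(P,\sum_kw_kQ_{F^k}\Big)\le2W_1\Big(\law(\bar\Sigma),\sum_kw_k\nu_{F^k}\Big).
\]
\item[(b)] Every IUM equals $Q_G$ for some \emph{standard} $G$, meaning that $n^{-1}\sum_iG_i(u)=u$ on $[0,1]$. If $G$ is standard and $\Sigma$ sorts $V\sim\nu_G$, then $\E|\bar\Sigma-V|\le n^{-1/2}$. Moreover, $W(Q_G,Q_F)\le4D(G,F)$ for every $F$ on $[0,1]$.
\item[(c)] For each integer $L\ge1$, the distribution functions on $[0,1]$ have an $L^1$-net of radius $2/L$ and size at most $4^L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotone matching is optimal on the line, so $|\bar\pi-x|\le|\bar\sigma-x|$. Conclude by the triangle inequality and \eqref{eq:DG}.

(b) Let $\lambda$ be the average of the laws of the scores $U_i$, and break ties with independent uniform variables $\xi_i$. Put $V_i=\lambda((-\infty,U_i))+\xi_i\lambda(\{U_i\})$. The $V_i$ are independent and their average law is uniform, so they are almost surely distinct. They are ordered as the pairs $(U_i,\xi_i)$ are in lexicographic order. This gives the first claim.

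Given $V_i=u$, the rank $\Sigma(i)$ has mean $nu+1-G_i(u)$ and variance at most $(n-1)/4$. Thus $\E(\Sigma(i)-nV_i)^2\le n$, which gives the second claim.

For the third, take independent pairs $(V_i,U_i)$ with marginals $G_i,F_i$, each optimally coupled. Put $\delta_i=|V_i-U_i|$. If the two rankings disagree on $\{i,j\}$, then $|V_i-V_j|\le2\max(\delta_i,\delta_j)$. Since $G$ is standard, the expected number of $j\ne i$ with $|V_j-V_i|\le2\delta_i$, given $(V_i,U_i)$, is at most $4n\delta_i$. Sum over $i$ and divide by $n^2$.

(c) On $[(l-1)/L,l/L)$, replace $G$ by $\lfloor LG((l-1)/L)\rfloor/L$. The error is at most $2/L$, and there are at most $\binom{2L}{L}\le4^L$ possible results.
\end{proof}

\noindent\textbf{Reference coupling.} To prove a bound involving $a_K(P)$, we fix $Q=\sum_kw_kQ_{G^k}\in\I_K$ with standard $G^k$, put $a=W(P,Q)$, and take the infimum over $Q$ at the end. Let $Z\sim w$, let $V\sim\nu_{G^Z}$ given $Z$, and let $\Sigma'$ sort $V$. Couple $\Sigma\sim P$ optimally with $\Sigma'$. By \eqref{eq:DG} and Lemma~\ref{lem:basic}(b),
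\begin{equation}\label{eq:eta}
\E|\bar\Sigma-V|\le\eta:=2a+n^{-1/2}.
\end{equation}
We regard the observations as coming from independent copies $(\Sigma_t,Z_t,V_t)$.

\subsection*{Proof of Theorem~\ref{thm:inverse}}

Let $\mu$ be the law of $q_L(\Sigma)$, so that $W_1(\law(\bar\Sigma),\mu)\le1/L\le\varepsilon$. If $n<L^{T+1}$, then $\mu$ is a mixture of at most $L^n\le K$ point masses, and Lemma~\ref{lem:basic}(a) concludes. Assume from now on that $n\ge L^{T+1}$.

Write $\mu^g$ for the law of $X\circ g$, where $X\sim\mu$. Let $\zeta(g)$ be the index of the first ball of the cover that contains $P^g$. By \eqref{eq:DG} and the definition of $q_L$,
\begin{equation}\label{eq:sameball}
\zeta(g)=\zeta(g')\quad\Longrightarrow\quad W_1(\mu^g,\mu^{g'})\le4\varepsilon+1/L\le5\varepsilon.
\end{equation}

\medskip\noindent\emph{Step 1: finding blocks of items.}
Let $g$ be uniform on $\Sn$ and $\zeta=\zeta(g)$. Let $X_1,\dots,X_T$ be i.i.d.\ with law $\mu$, independent of $g$, and put $Y_t=X_t\circ g$. The variables $X_{>t}$ are independent of $(g,X_{\le t})$. The chain rule for mutual information therefore gives
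\[
\sum_{t=1}^TI(\zeta;Y_t\mid Y_{<t},X_{\le t})=I(\zeta;Y_{\le T}\mid X_{\le T})\le Bn.
\]
Fix $t$ and values $x_1,\dots,x_{t-1}$ of $X_{<t}$ for which the $t$-th term, conditioned on these values, is at most $Bn/T\le\varepsilon^2n$.

Group the items $i$ according to the vector $(x_1(i),\dots,x_{t-1}(i))$. This gives $b\le L^{T-1}$ blocks. Let $H$ be the group of permutations that preserve each block. Knowing $(x_s\circ g)_{s<t}$ is equivalent to knowing the coset $\gamma=Hg$. Hence, with $X\sim\mu$ independent of $g$,
\begin{equation}\label{eq:info}
I(\zeta;X\circ g\mid\gamma,X)\le\varepsilon^2n.
\end{equation}

\medskip\noindent\emph{Step 2: $\mu$ is nearly invariant under $H$.}
For fixed $x$, let $\lambda_{x,\gamma}$ be the law of $x\circ g$ given $\gamma$, and $\lambda_{x,\gamma,\zeta}$ its law given $(\gamma,\zeta)$. The former is the law of $x\circ h\circ g_0$, where $g_0\in\gamma$ is fixed and $h$ is uniform on $H$.

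Let $f$ be $1$-Lipschitz and reveal $h(1),\dots,h(n)$ in turn. Two possible values of $h(j)$ lie in the same block. Transposing them gives a bijection between the corresponding completions of $h$, and changes $f(x\circ h\circ g_0)$ by at most $2/n$. By (F3), $f$ is $(1/n)$-sub-Gaussian under $\lambda_{x,\gamma}$.

The left-hand side of \eqref{eq:info} equals $\E\,\mathrm{KL}(\lambda_{X,\gamma,\zeta}\|\lambda_{X,\gamma})$. So (F4) and Jensen's inequality give
\[
\E W_1(\lambda_{X,\gamma,\zeta},\lambda_{X,\gamma})\le\sqrt2\,\varepsilon.
\]
Let $\widetilde\mu$ be the average of $\mu^h$ over $h\in H$. Since $X$ is independent of $g$, averaging over $x$ gives
\[
\sum_x\mu(x)\lambda_{x,\gamma,\zeta}=\E[\mu^g\mid\gamma,\zeta],\qquad\sum_x\mu(x)\lambda_{x,\gamma}=\widetilde\mu^{\,g}.
\]
By convexity, these two measures are at expected distance at most $\sqrt2\,\varepsilon$. By \eqref{eq:sameball} and convexity, the first is always within $5\varepsilon$ of $\mu^g$. Relabeling is an isometry, so
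\begin{equation}\label{eq:sym}
W_1(\mu,\widetilde\mu)=\E W_1(\mu^g,\widetilde\mu^{\,g})\le(5+\sqrt2)\varepsilon.
\end{equation}

\medskip\noindent\emph{Step 3: from invariance to independence.}
Fix $x$. Draw independent scores $U_i$, each from the empirical distribution of $x$ on the block of $i$. Within each block, rearrange the entries of $x$ in the order of the $U_i$, breaking ties uniformly. By exchangeability, the result has the law of $x\circ h$ with $h$ uniform on $H$.

By (F2), a block of size $r$ contributes at most $\sqrt r/(2n)$ to the expected distance between this vector and $U$. The total is at most $\frac12\sqrt{b/n}\le\varepsilon/2$. Now round each of the $b$ empirical distributions using Lemma~\ref{lem:basic}(c), at a further cost of $2\varepsilon$. As $x$ varies, at most $4^{Lb}\le K$ product measures occur.

Thus $\widetilde\mu$ is within $5\varepsilon/2$ of a mixture of $K$ product measures. With \eqref{eq:sym} and Lemma~\ref{lem:basic}(a), we obtain $a_K(P)\le2(1+5+\sqrt2+5/2)\varepsilon\le20\varepsilon$. \qed

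\subsection*{Proof of Proposition~\ref{prop:blocks}}

Use the reference coupling. Match the items in pairs $\{i,i'\}$ within each block, so that $|\bar\Sigma_i-\bar\Sigma_{i'}|\le1/b$. Let $y^k_i$ be a median of $G^k_i$. Since $V_i$ and $V_{i'}$ are independent given $Z$, we have $\E|V_i-y_i^Z|\le\E|V_i-V_{i'}|$. Averaging over $i$ and using \eqref{eq:eta} gives $\E|V-y^Z|\le2\eta+1/b$. Therefore
\[
\E\min_k|\bar\Sigma-y^k|\le3\eta+1/b\le6a+4/\sqrt b.
\]
On the other hand, each $\Sigma(i)$ is uniform on $\n$ and $n$ is even, so $\E|\bar\Sigma-y^k|\ge1/4$. The ranking is a function of $b$ independent inputs, each consisting of a uniform score for one block and its internal order. Changing one input moves $\bar\Sigma$ by at most $2/b$. By (F3), the left-hand side above is at least $1/4-\sqrt{2(\log K)/b}$. \qed

\subsection*{Proof of Theorem~\ref{thm:rates}}

Call a ranking distribution \emph{stable} if it is the law of a function of $n$ independent inputs, each of which can move the result by at most $2/n$ for $d$. IUMs are stable.

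\begin{lemma}\label{lem:select}
Let $\mathcal N$ be a set of at most $M$ ranking distributions. There is an estimator such that, for every $P$ and every mixture $Q$ of $K$ stable laws,
\[
\E W(P,\widehat P)\le3W(P,Q)+3W(Q,\mathcal N)+\sqrt{\frac{8\log(2M^2)}{nN}}+\sqrt{\frac KN}.
\]
\end{lemma}

\begin{proof}
For each $R,R'\in\mathcal N$, choose a $1$-Lipschitz $f$ with $\int f\,d(R-R')=W(R,R')$. Let $\|\cdot\|_{\mathcal F}$ be the largest absolute integral over these at most $M^2$ functions. Let $\widehat P$ minimize $\|R-\widehat P_N\|_{\mathcal F}$ over $R\in\mathcal N$. If $R\in\mathcal N$ is closest to $Q$, then
\[
W(R,\widehat P)=\|R-\widehat P\|_{\mathcal F}\le2\|R-\widehat P_N\|_{\mathcal F}.
\]
Couple each observation optimally with a draw from $Q$, and let $\widehat Q_N$ be the empirical law of these draws. Then
\[
\E\|R-\widehat P_N\|_{\mathcal F}\le W(R,Q)+\E\|Q-\widehat Q_N\|_{\mathcal F}+W(P,Q).
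\]
Given the component labels of the draws, $\int f\,d\widehat Q_N$ is a function of $nN$ independent inputs with differences at most $2/(nN)$. It is therefore $1/(nN)$-sub-Gaussian. Its conditional mean is the integral of $f$ under the mixture with empirical weights. By (F1)--(F3),
\[
\E\|Q-\widehat Q_N\|_{\mathcal F}\le\sqrt{2\log(2M^2)/(nN)}+\tfrac12\sqrt{K/N}.
\]
Conclude with $W(P,\widehat P)\le W(P,Q)+W(Q,R)+W(R,\widehat P)$.
\end{proof}

\begin{lemma}\label{lem:mallows}
Mallows laws are stable, and $W(M_{\pi,\phi},M_{\pi',\phi'})\le4d(\pi,\pi')+n^3|\phi-\phi'|$.
\end{lemma}

\begin{proof}
We use the repeated insertion construction (see \cite{LM}). Items are inserted in the order of $\pi$. The $j$-th is placed ahead of $\xi_j$ earlier items, where the $\xi_j$ are independent and $\mathbb P\{\xi_j=l\}\propto\phi^l$ for $0\le l<j$.

Changing $\xi_j$ leaves the final positions of all later items unchanged. Among the remaining positions, one item moves, and each item it passes shifts to a neighbouring one. The total displacement is at most $2n$, so \eqref{eq:DG} gives stability. The law of each $\xi_j$ is $n^2$-Lipschitz in $\phi$ for the $\ell^1$ norm, which gives the term $n^3|\phi-\phi'|$.

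For the other term, it suffices to treat $\phi=\phi'<1$ and centres that differ by exchanging two adjacent items $i,j$. Pair each ranking with the one obtained by exchanging $i$ and $j$. The two Mallows laws give each pair the same mass, split in the ratios $1:\phi$ and $\phi:1$. It is thus enough to move a fraction $(1-\phi)/(1+\phi)$ of that mass, at $d_\tau$-cost $2|\sigma(i)-\sigma(j)|-1$. Under $M_{\pi,\phi}$, every item satisfies $\E|\Sigma(i)-\pi(i)|\le2\phi/(1-\phi)$ \cite[Theorem 1.1]{BP}. The expected $d_\tau$-cost is therefore at most
\[
\frac{1-\phi}{1+\phi}\Big(1+\frac{8\phi}{1-\phi}\Big)\le4.\qedhere
\]
\end{proof}

Weight vectors whose entries are multiples of $1/(KL)$ form an $\ell^1$-net of the simplex. It has radius $1/L$ and size at most $(e(L+1))^K$.

\medskip\noindent\emph{Part (a).} By Lemma~\ref{lem:basic}(b,c), $\I_K$ has a net of radius $9/L$ and size at most $4^{KLn}(e(L+1))^K\le e^{3KLn}$. Lemma~\ref{lem:select} gives the bound $3a_K(P)+27/L+C\sqrt{KL/N}$. Take $L=\lceil(N/K)^{1/3}\rceil$.

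\medskip\noindent\emph{Part (b).} Set aside the first $N_1=\lfloor N/2\rfloor$ observations. For each labeling $z\in\{1,\dots,K\}^{N_1}$, form a mixture $R_z$ as follows. Its weights are the label frequencies. Its $k$-th component is the IUM whose score laws are the empirical marginals of the $\bar\Sigma_t$ with $z_t=k$.

Consider the true labeling $z=(Z_t)_{t\le N_1}$. Replacing each $\bar\Sigma_t$ by $V_t$ changes the empirical marginals by at most $N_1^{-1}\sum_t|\bar\Sigma_t-V_t|$, in weighted average for $D$. By (F1), (F2), \eqref{eq:eta} and Lemma~\ref{lem:basic}(b),
\[
\E\min_zW(Q,R_z)\le4\eta+\tfrac52\sqrt{K/N_1}.
\]
Condition on the first $N_1$ observations. Apply Lemma~\ref{lem:select} to the remaining ones, with $\mathcal N=\{R_z\}$ and $M=K^{N_1}$. The entropy term is at most $C\sqrt{(\log K)/n}$, and $3a+12\eta=27a+12n^{-1/2}$. This proves (b).

\medskip\noindent\emph{Part (c).} Keep one centre for each value of $q_L$, and take dispersions on a grid of step $1/(n^3L)$. By Lemma~\ref{lem:mallows}, for $L\ge2$ this yields a net of $\mathcal L_K$ with radius $6/L$ and size at most $e^{CKn\log L}$. Apply Lemma~\ref{lem:select} with $L=\lceil2N/K\rceil$.

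\medskip\noindent\emph{Lower bound.} Two independent uniform rankings are at expected distance $(n-1)/(4n)\ge1/8$. By (F3), their distance is below $1/16$ with probability at most $e^{-n/128}$. Hence, if $n\ge256\log K$, there are $K$ rankings at mutual distance at least $1/16$.

For laws supported on these rankings, $W$ is at least $1/16$ times the total variation distance. Projecting an estimator onto this set of laws at most doubles its error. Finally, for $2\le K\le N$, the minimax total variation risk on $K$ points is at least $c\sqrt{K/N}$ (see, e.g., \cite{HJW}). \qed

\subsection*{Proof of Theorem~\ref{thm:tree}}

Use the reference coupling, independently of $S$. Write $J=J(\Sigma)$ and let $\cC$ be the cell containing $\Sigma$. Expectations include the draw of $S$, while conditional laws are taken with $S$ fixed.

Given $\Sigma$, the variable $mJ_i$ is binomial with parameters $m$ and $\bar\Sigma_i$. Given also $s_l$, the variable $mJ_{s_l}-1$ is binomial with parameters $m-1$ and $\bar\Sigma_{s_l}$. With \eqref{eq:eta}, this gives
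\begin{equation}\label{eq:J}
\E|J-V|\le\eta+\frac1{2\sqrt m},\qquad\E|J_{s_l}-V_{s_l}|\le\eta+\frac2{\sqrt m}.
\end{equation}

\medskip\noindent\emph{Step 1: the cell nearly determines the law of the component.}
For each pair $k,k'$, choose $1$-Lipschitz functions $\psi_1,\dots,\psi_n$ on $[0,1]$ such that $\psi_i(0)=0$ and $\int\psi_i\,d(G^k_i-G^{k'}_i)=\int|G^k_i-G^{k'}_i|$. This defines at most $K^2$ vectors $\psi$, with entries bounded by $1$ in absolute value. Put
\[
e_k(\psi)=\frac1n\sum_i\int\psi_i\,dG^k_i,\qquad\widehat e(\psi)=\frac1m\sum_l\psi_{s_l}(J_{s_l}).
\]
Let $\widehat Z$ minimize $\max_\psi|\widehat e(\psi)-e_k(\psi)|$ over $k$. It is a function of $S$ and $\cC$. Since $D(G^k,G^{k'})=\max_\psi|e_k(\psi)-e_{k'}(\psi)|$, we have
\[
D(G^Z,G^{\widehat Z})\le2\max_\psi|\widehat e(\psi)-e_Z(\psi)|.
\]
Pass from $\widehat e(\psi)$ to $m^{-1}\sum_l\psi_{s_l}(V_{s_l})$, then to $n^{-1}\sum_i\psi_i(V_i)$, and then to $e_Z(\psi)$. The first change is controlled by \eqref{eq:J}, uniformly in $\psi$. The second is controlled by (F3) given $V$, and the third by (F3) given $Z$. As $m\le n$, we obtain
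\[
\E D(G^Z,G^{\widehat Z})\le C\big(a+\sqrt{(\log K)/m}\big).
\]

\medskip\noindent\emph{Step 2: conditioning on the cell nearly preserves independence.}
For fixed $S$, we have $I(V;\cC\mid Z)\le\log m!$. By (F4) and Jensen's inequality,
\[
\E W_1\big(\law(V\mid\cC,Z),\nu_{G^Z}\big)\le\sqrt{m\log m/(2n)}.
\]
Convexity and Step 1 now give
\[
\theta:=\E W_1\big(\law(V\mid\cC),\nu_{G^{\widehat Z}}\big)\le C\Big(a+\sqrt{\tfrac{\log K}m}+\sqrt{\tfrac{m\log m}n}\Big).
\]
The marginals of $\law(J\mid\cC)$ are $F^\cC$, so $\E D(F^\cC,G^{\widehat Z})\le\E|J-V|+\theta$. By the triangle inequality,
\[
\E W_1\big(\law(\bar\Sigma\mid\cC),\nu_{F^\cC}\big)\le\eta+2\theta+\E|J-V|.
\]
By convexity, the same bound holds for $\E W_1(\law(\bar\Sigma),\sum_\cC P(\cC)\nu_{F^\cC})$. Lemma~\ref{lem:basic}(a) and \eqref{eq:J} give the first claim.

By (F1) and (F2), replacing $P(\cC)$ and $F^\cC$ by their empirical versions moves the last mixture by at most $\sqrt{m!/N}$ in expected $W_1$ distance. Lemma~\ref{lem:basic}(a) then gives the second claim. \qed

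\subsection*{Proof of Theorem~\ref{thm:spectral}}

Use the reference coupling, and regard a family of $N$ elements of $L^2(\n\times[0,1])$ as a matrix with $N$ rows. Write $A=M+\Xi+\Delta$, where
\[
M_t(i,u)=G_i^{Z_t}(u),\qquad\Xi_t(i,u)=\mathbb I\{V_{t,i}\le u\}-M_t(i,u).
\]
The matrix $M$ has rank at most $K$. Also $\|\Delta_t\|^2=|\bar\Sigma_t-V_t|$, so $\E\|\Delta\|_F^2\le N\eta$.

The Gram matrix of $\Xi$ has diagonal entries at most $1$. Given the labels, each off-diagonal entry is an average of $n$ independent centred variables bounded by $1$, so its second moment is at most $1/n$. Bounding the off-diagonal part by its Frobenius norm yields $\E\|\Xi\|_{\mathrm{op}}^2\le1+N/\sqrt n$.

Since $\widehat A$ is a best rank-$K$ approximation of $A$, we have $\|\widehat A-A\|_F\le\|M-A\|_F$. The matrix $\widehat A-M$ has rank at most $2K$, so expanding the squares gives
\[
\|\widehat A-M\|_F^2\le2\langle\widehat A-M,\Xi+\Delta\rangle\le2\|\widehat A-M\|_F\big(\sqrt{2K}\,\|\Xi\|_{\mathrm{op}}+\|\Delta\|_F\big).
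\]
Each $M_t(i,\cdot)$ belongs to the closed convex set onto which $\widehat A_t(i,\cdot)$ is projected, so that projection does not increase the error. By Cauchy--Schwarz,
\[
\E\frac1N\sum_tD(\widehat F^t,G^{Z_t})\le\frac{\E\|\widehat A-M\|_F}{\sqrt N}\le2\sqrt{2K(N^{-1}+n^{-1/2})}+2\sqrt\eta.
\]
By Lemma~\ref{lem:basic}(b), the expected distance between $\widehat P^{\,\mathrm{sp}}$ and $N^{-1}\sum_tQ_{G^{Z_t}}$ is at most four times this quantity. By (F1) and (F2), the latter mixture is at expected distance at most $a+\frac12\sqrt{K/N}$ from $P$. Since $a\le\sqrt a$, the result follows. \qed

\end{document}
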